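# A Modified Cholesky Algorithm with a Sublinear Perturbation Ratio at $O(n^2)$ Extra Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modified Cholesky algorithm factors a positive definite matrix $A+E$ close to a given symmetric $n\times n$ matrix $A$. Ideally $\|E\|_2$ is comparable to $\nu+\delta$, where $\nu=\max\{0,-\lambda_{\min}(A)\}$ and $\delta$ is a tolerance. Fang and O'Leary bounded the ratio $\|E\|_2/(\nu+\delta)$ using only $O(n^2)$ operations beyond one Cholesky factorization, but their bound is exponential in $n$.

For every fixed $\epsilon>0$, we give a randomized algorithm with $O(n^2)$ extra cost, ratio at most $n^{1/3+\epsilon}$, and $\lambda_{\min}(A+E)\ge\delta$. It returns an explicit triangular factor after a well-conditioned change of variables that takes linear time to apply. If the last block of the factorization may be stored as a solution procedure, the ratio drops to $n^{\epsilon}$, and each solve still costs $O(n^2)$.

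The results hold with high probability, in exact arithmetic, for large $n$ and $\|A\|_2\le 2^{n^2}\delta$. They use precomputed expander graphs, and $E$ need not be diagonal.

## 1 Introduction

When the Hessian $A$ in Newton's method is indefinite, a descent direction can be computed from a nearby positive definite matrix $A+E$. Write $\nu(A)=\max\{0,-\lambda_{\min}(A)\}$ for the distance from $A$ to the positive semidefinite cone, and let $\delta>0$ be a tolerance. Algorithms for choosing $E$ are usually judged by four objectives [5, 7, 17].

**Objective 1.** A matrix that is safely positive definite is left unchanged.

**Objective 2.** The ratio $\|E\|_2/(\nu(A)+\delta)$ is moderate.

**Objective 3.** The condition number of $A+E$ is moderate.

**Objective 4.** The total work is $\frac13n^3+O(n^2)$ flops.

Gill, Murray and Wright [10] and Schnabel and Eskow [17, 18] modify the diagonal during the elimination. Their bounds on $\|E\|_2$ involve the largest entry of $A$ and do not shrink with $\nu(A)$. Moré and Sorensen [13] and Cheng and Higham [5] modify the middle factor of an $LBL^T$ factorization. This bounds the ratio in Objective 2, but the pivot search can take $\Theta(n^3)$ comparisons.

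Fang and O'Leary [7] restored Objective 4 by passing through an $LTL^T$ factorization. Their bounds contain condition numbers of triangular factors, for which only exponential estimates are available. Later work includes an algorithm that respects prescribed bounds on the diagonal [16] and modifications of the Lanczos process [1]. We know of no published algorithm that meets Objective 4 with classical matrix arithmetic and has a subexponential ratio independent of $\|A\|_2/\delta$. Table 1 compares the bounds.

**Table 1:** Worst-case bounds, with $\nu=\nu(A)$. New results are in boldface.

| Algorithm | Norm of $E$ | Bound on $\kappa_2(A+E)$ | Extra cost |
|---|---|---|---|
| Gill–Murray–Wright [10] | $O(n^2)\max\lvert a_{ij}\rvert$ | exponential in $n$ | $O(n^2)$ |
| Schnabel–Eskow; $LDL^T$ variants in [7] | $O(n)\max\lvert a_{ij}\rvert$ | exponential in $n$ | $O(n^2)$ |
| Cheng–Higham [5] | $O(15^n)(\nu+\delta)$ | exponential in $n$ | $O(n^3)$ |
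| $LTL^T$-CH98 [7] | $O(47^n)(\nu+\delta)$ | exponential in $n$ | $O(n^2)$ |
| **Theorem 1** (randomized, explicit) | $n^{1/3+\epsilon}(\nu+\delta)$ | $\lVert A\rVert_2/\delta+n^{1/3+\epsilon}$ | $O(n^2)$ |
| **Theorem 2** (randomized, implicit) | $n^{\epsilon}(\nu+\delta)$ | $\lVert A\rVert_2/\delta+n^{\epsilon}$ | $O(n^2)$ |

**Standing assumptions.** Unmarked norms are 2-norms. We fix $0<\epsilon\le1$, take $n$ sufficiently large in terms of $\epsilon$, and assume $\|A\|\le2^{n^2}\delta$. Implied constants depend only on $\epsilon$. Arithmetic is exact, and a comparison, a square root or a random draw counts as one flop. Certain expander graphs, which have total size $O(n)$ and depend only on $n$ and $\epsilon$, are precomputed. Fast matrix multiplication is not used.

**Theorem 1.** *Under the standing assumptions, let $n^{2/3}\le r\le n$ and $K=n^{1+\epsilon}/r$. There is a randomized algorithm that uses at most $\frac13n^3+O(r^3)$ flops and, with probability at least $1-1/n$, returns a matrix $H$ and a lower triangular $L$ with*
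$$H^T(A+E)H=LL^T.$$
*Here $\|H\|,\|H^{-1}\|=O(1)$, multiplying a vector by $H$ or $H^T$ takes $O(n)$ flops, and*
$$E=0\quad\text{if }\lambda_{\min}(A)\ge K\delta,\tag{1}$$
$$0\preceq E\preceq K(\nu(A)+\delta)I,\tag{2}$$
$$\lambda_{\min}(A+E)\ge\max\{\delta,\|E\|/K\},\quad\text{and hence}\quad\kappa_2(A+E)\le\|A\|/\delta+K.\tag{3}$$
*In particular, $r=n^{2/3}$ satisfies Objective 4 with $K=n^{1/3+\epsilon}$.*

**Theorem 2.** *Under the standing assumptions, there is a randomized algorithm that uses at most $\frac13n^3+O(n^2)$ flops and, with probability at least $1-1/n$, returns a procedure that evaluates $b\mapsto(A+E)^{-1}b$ exactly in $O(n^2)$ flops. The matrix $E$ does not depend on $b$. It satisfies (2) and (3) with $K=n^\epsilon$, and (1) with $K=n^{1/3+\epsilon}$.*

The algorithm has two phases, as in [17], and a random transformation replaces pivoting, as in [15]. The analysis rests on a dichotomy. If $A$ has few small eigenvalues, the elimination runs almost to the end, and a small trailing block can be refactored cheaply. If $A$ has many, the elimination stops early. Most of the remaining Schur complement can then be replaced by a multiple of the identity, as in the partial Cholesky factorization of [8]. The flops saved by this replacement pay for a search for a good modification.

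The main difficulty is that the transformation may cost only $O(n)$ per vector. This excludes the usual Fourier and butterfly transforms. Sketches with a bounded number of nonzeros per column are cheap enough, but they do not give constant injectivity at proportional dimension [11]. We combine such sketches with a linear-time real code.

**Notation.** Put $\gamma=10^{-6}\epsilon$, $h=n^\gamma$ and $s=\lceil12/\gamma\rceil$. The letter $C$ denotes a constant $\ge1$ that depends only on $\epsilon$ and may change between occurrences. Since $n$ is large, $h$ dominates such constants and fixed powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-O(n^{-4})$. The projector onto the last $m$ coordinates is $P_m$. The trailing Schur complement of order $m$ of a matrix $B$ is $B^{(m)}$; it is defined when the eliminated block is positive definite.

Section 2 constructs $H$. Section 3 gives the algorithm and proves Theorem 1, and Section 4 proves Theorem 2. Section 5 contains concluding remarks.

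## 2 A Linear-Time Random Congruence

Throughout this section, $\sqrt n\le p\le n$ and $h^{-500}\le\rho\le h^{-1}$.

### 2.1 Two Sparse Matrices

A CountSketch matrix has one nonzero in each column: a random sign in a uniformly random row, with all choices independent. A *$b$-stack* $\Phi$ consists of $s$ independent CountSketch matrices $\Phi_1,\dots,\Phi_s$, each with $b$ rows, placed one above another.

Suppose $\Phi$ has at most $p$ columns and $b\le p/h$. By the Chernoff bound, w.h.p. every row has at most $2p/b$ nonzeros, and then
$$\|\Phi\|^2\le2sp/b.\tag{4}$$
Such stacks are known subspace embeddings [14]. We need a version that allows weights and an additive term.

**Lemma 1.** *Let $\Phi$ be a $b$-stack. Let $X,Y$ be fixed matrices of compatible sizes with $k\le n$ columns, $\|X\|\le1$ and $\|X\|_F^2+\|Y\|_F^2\le b/h$. Then w.h.p., for all $u$,*
$$\|X^TXu\|\le2\|(\Phi X+Y)u\|+2\sqrt s\,h^{-1/4}\|u\|.$$

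**Proof** Partition $Y$ into blocks $Y_i$ like $\Phi$, and put
$$\Delta_i=\big[\,X^T(\Phi_i^T\Phi_i-I)X,\ \ X^T\Phi_i^TY_i\,\big].$$
For fixed vectors, expanding the squares gives
$$\mathbb E(x^T(\Phi_i^T\Phi_i-I)x')^2\le2\|x\|^2\|x'\|^2/b,\qquad \mathbb E(y^T\Phi_ix)^2=\|x\|^2\|y\|^2/b.$$
Thus $\mathbb E\|\Delta_i^Tz\|^2\le2/h$ for each fixed unit vector $z$.

Let $\mathcal Y_0=\mathbb R^k$. Split $\mathcal Y_{i-1}=\mathcal Z_i\oplus\mathcal Y_i$ orthogonally, where $\mathcal Y_i$ is spanned by the right singular vectors of $\Delta_i^T|_{\mathcal Y_{i-1}}$ with singular value above $h^{-1/4}$. Since $\Delta_i$ is independent of $\mathcal Y_{i-1}$,
$$\mathbb E\dim\mathcal Y_i\le2h^{-1/2}\,\mathbb E\dim\mathcal Y_{i-1}.$$
So $\mathbb E\dim\mathcal Y_s\le 2^sn^{-5}$, and w.h.p. $\mathbb R^k=\mathcal Z_1\oplus\dots\oplus\mathcal Z_s$.

For a unit vector $z\in\mathcal Z_i$ we have $\|\Delta_i^Tz\|\le h^{-1/4}$, and hence $\|\Phi_iXz\|\le2$. Therefore
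$$z^TX^TXu=(\Phi_iXz)^T(\Phi_iX+Y_i)u-z^T\Delta_i\begin{bmatrix}u\\u\end{bmatrix}\le2\|(\Phi_iX+Y_i)u\|+2h^{-1/4}\|u\|.$$
This bounds the component of $X^TXu$ in $\mathcal Z_i$. Combining the $s$ orthogonal components proves the lemma. ■

**Lemma 2.** *Let $\Psi$ be $p\times m$ with $h\le m\le\rho^2p$. Suppose its columns are independent, and each is a sum of $\lceil\rho^{-2}\rceil$ independent vectors uniform on $\{\pm e_1,\dots,\pm e_p\}$. Let $Z$ be fixed, with $p$ rows and at least $\rho p$ orthonormal columns. Then w.h.p. $\|\Psi\|\le2\rho^{-1}\log n$ and $\|Z^T\Psi x\|\ge3\rho\|x\|$ for all $x$.*

**Proof** We have $\|\Psi\|_1\le\lceil\rho^{-2}\rceil$. At most $2p$ terms fall into $p$ rows, so w.h.p. $\|\Psi\|_\infty\le\log^2n$. This gives the norm bound.

For the lower bound, draw $4m$ columns $\psi_i$ and put $z_i=Z^T\psi_i$. We first show that w.h.p. each $z_i$ has squared distance at least $\rho/4$ from the span of the others.

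Fix the other columns. The distance is $\|\Pi\psi_i\|$ for an orthogonal projector $\Pi$ of rank at least $\rho p-4m$. Write $\Pi\psi_i=\sum_l\pm a_l$, where $a_l$ is the projection of the $l$th coordinate vector drawn. Let $t_l\le 1$ be the distance of $a_l$ from the span of its predecessors. Given those predecessors,
$$\mathbb E\,t_l^2\ge(\rho p-4m-l)/p\ge\rho/2,$$
so $t_l^2\ge\rho/4$ with probability at least $\rho/4$. Except with probability $e^{-h/32}$, this occurs for at least $h/8$ indices $l$.

Now reveal the signs in reverse order. The $l$th Gram–Schmidt coordinate of $\Pi\psi_i$ is $\pm t_l$ plus a term determined by the later signs. Its modulus is at least $t_l$ with conditional probability at least $1/2$. Thus $\|\Pi\psi_i\|^2<\rho/4$ has probability at most $e^{-h/32}+2^{-h/8}$, and a union bound over $i$ proves the claim.

The dual basis $y_i$ of the $z_i$ therefore has $\|y_i\|^2\le4/\rho$. Put $\tau=4\rho^{-1}\log^2n$ and $M=\sum_i y_iy_i^T+\tau I$. For fixed symmetric $M_i$ of order at most $n$ and independent signs $\varepsilon_i$, Tropp's inequality [20] states that
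$$\mathbb P\Big\{\lambda_{\max}\Big(\sum\varepsilon_iM_i\Big)\ge t\Big\}\le n\exp\Big(-\frac{t^2}{2\|\sum M_i^2\|}\Big).$$
Take $M_i=M^{-1/2}y_iy_i^TM^{-1/2}$, for which $\|\sum M_i^2\|\le\log^{-2}n$. Then w.h.p. $\sum\varepsilon_iy_iy_i^T\preceq M/2$.

Let $x$ be supported on the indices with $\varepsilon_i=1$. Evaluating this inequality at $w=\sum x_iz_i$ gives $\|x\|^2\le\frac12(\|x\|^2+\tau\|w\|^2)$, so $\|w\|\ge\tau^{-1/2}\|x\|\ge3\rho\|x\|$. W.h.p. at least $m$ signs are positive, and the first $m$ such columns are distributed as $\Psi$. ■

### 2.2 A Real Code

We use two standard facts about lossless expanders; see [3] and [9, Chapter 13].

First, for each integer $k\ge1$ there are $d_k\ge8$ and $\alpha_k>0$ with the following property. Whenever $2k$ divides $q$, some bipartite graph has $q$ left vertices of degree $d_k$ and $q/k$ right vertices of degree at most $2kd_k$, and every left set $S$ with $|S|\le\alpha_kq$ has at least $\frac{15}{16}d_k|S|$ neighbors. (To obtain the bound on right degrees, start with $q/(2k)$ right vertices and split those of large degree.)

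Second, the adjacency matrix $M_k$ of such a graph satisfies
$$\|x\|_1\le2\|x_{S^c}\|_1+2\|M_kx\|_1/d_k\qquad\text{whenever }|S|\le\alpha_kq/2.\tag{5}$$

The next construction follows the recursion of Spielman's codes [19], with the magnitudes of the entries tracked.

**Lemma 3.** *There are a constant $\beta>0$ and a matrix $\Gamma$, with $p$ columns and between $p$ and $Cp$ rows, with the following properties. We have $\|\Gamma\|\le1$, and products with $\Gamma$ and $\Gamma^T$ cost $O(p)$. For every orthogonal projector $\Pi$ of rank at least $\rho^4p$, at least a fraction $\beta$ of the rows $c^T$ of $\Gamma$ satisfy $\|\Pi c\|\ge\rho^6$.*

**Proof** Let $k\ge4$ be a power of two, and let $\beta\le\frac12\min\{1,\alpha_1,\alpha_k\}$ be the reciprocal of a power of two. Write $\operatorname{av}(x)$ for the mean modulus of the entries of $x$. For $q=k^l/\beta$ we construct a $4q\times q$ matrix $\Gamma_l$ such that:

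- $\|\Gamma_l\|_1$ and $\|\Gamma_l\|_\infty$ are at most $a^{l+1}$;
- for every $x$, at least $4\beta q$ entries of $\Gamma_lx$ have modulus at least $a^{-l}\operatorname{av}(x)$.

Here $a$ is an absolute constant, independent of $k$.

For $l=0$, take four copies of the identity. For $l\ge1$, put $y=M_kx/(kd_k)$. Let $w\in\mathbb R^{2q}$ consist of $x$ followed by $k/4$ copies of $\Gamma_{l-1}y$, and set $\Gamma_lx=(w,M_1w)$. The total cost is $O(q)$, also for the transpose. The map $x\mapsto y$ has 1-norm $1/k$ and $\infty$-norm at most 2, so both norms grow by at most an absolute factor per level.

Apply (5) to the $\beta q$ largest entries of $x$. Either these all have modulus at least $\operatorname{av}(x)/4$, or $\operatorname{av}(y)\ge\operatorname{av}(x)/4$. In both cases $w$ has a set $S_0$ of $\beta q$ entries of modulus at least $t=a^{1-l}\operatorname{av}(x)/4$.

Let $S\supseteq S_0$ index the entries of $w$ of modulus at least $t/(4d_1)$. If $|S|\ge4\beta q$, we have enough entries. Otherwise, by expansion, at most $d_1|S|/8<d_1\beta q/2$ edges from $S$ end at a vertex receiving another edge from $S$. So at least $d_1\beta q/2\ge4\beta q$ right vertices have one neighbor in $S_0$ and no other neighbor in $S$. The corresponding entries of $M_1w$ have modulus at least $t/2$. Taking $a\ge16d_1$ completes the induction.

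Choose $k$ so that $a^2\le k^{\gamma/2}$. Pad $x\in\mathbb R^p$ with zeros to the next admissible length, and divide $\Gamma_l$ by $a^{l+1}$. The resulting $\Gamma$ has norm at most 1, and a fraction $\beta$ of the entries of $\Gamma x$ have modulus at least $\|x\|_1/(hp)$.

Finally let $x=\Pi g$ with $g$ standard Gaussian. With positive probability, $\|x\|^2\ge\rho^4p/2$, $\|x\|_\infty\le\log n$, and $|c^Tx|\le\|\Pi c\|\log n$ for every row $c^T$. For such an $x$ we have $\|x\|_1\ge\rho^4p/(2\log n)$. Hence a fraction $\beta$ of the rows have $\|\Pi c\|\ge\rho^4/(2h\log^2n)\ge\rho^6$. ■

### 2.3 Separating Two Subspaces

We now place a sparse random matrix between $\Gamma^T$ and $\Gamma$. A similar arrangement is used over finite fields in [6], and the perturbation in [4] also relies on a matrix that spreads sparse vectors. Our estimate comes from averaging over the random coefficients, in the spirit of Wegner [21].

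For complex $z$ let $f(z)=\int_1^2\log|1+\xi z|^2\,d\xi$. There is an absolute constant $c_0\ge1$ with
$$|f(z)-2\log^+|z||\le c_0.\tag{6}$$
Indeed, the integrand is bounded for $|z|\le1/4$. For $|z|\ge1/4$, the difference $f(z)-2\log|z|$ is a continuous function of $1/z$ on a closed disk.

Let $\mathcal G_\omega$ be the law of $\xi e^{\omega\theta}$, where $\xi$ and $\theta$ are independent and uniform on $[1,2]$ and $[0,1]$. Put $\omega=4c_0/\beta^2$ and $q=\lceil4(1+c_0)p/\beta^2\rceil$. Let $D$ be diagonal of order $p$ with entries of law $\mathcal G_1$, and let
$$N=\rho^3\sum_{e=1}^qg_e\,c_e\tilde c_e^{\,T}.$$
Here $g_e$ has law $\mathcal G_\omega$, the vectors $c_e^T,\tilde c_e^{\,T}$ are uniformly random rows of $\Gamma$, and all choices are independent.

We can write $N=\rho^3\Gamma^T\Sigma\Gamma$, where $\Sigma$ has $O(p)$ nonzeros. W.h.p. each row and column of $\Sigma$ receives at most $\log^2n$ terms, and then $\|N\|\le\rho^2$.

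**Lemma 4.** *Let $Q_1,Q_2$ be fixed matrices with $p$ rows and orthonormal columns, where $Q_1$ has at least as many columns as $Q_2$. Then w.h.p. $X=Q_1^T(D+N)Q_2$ has at most $3\rho^4p$ singular values in $[0,\rho^{16}]$.*

**Proof** Put $t=\rho^{16}$, and call a singular value small if it is at most $t$. Write $X=\sum_eg_eu_ev_e^T$, with $p$ terms from $D$ and $q$ terms from $N$. For $\phi=\log\det(X^TX+t^2I)$,
$$\sum_eg_e\frac{\partial\phi}{\partial g_e}=2\operatorname{tr}\big[(X^TX+t^2I)^{-1}X^TX\big]\le2p.\tag{7}$$

Consider one term $guv^T$. Let $X_0$ be the sum of the others and $M=X_0^TX_0+t^2I$. The determinant formula for a rank-two update gives
$$e^\phi=\det M\cdot\big[(1+ga)^2+g^2b\big],$$
where
$$a=v^TM^{-1}X_0^Tu,\qquad b=(v^TM^{-1}v)\,t^2u^T(X_0X_0^T+t^2I)^{-1}u.$$
Thus $\phi=\log\det M+\log|1+gz|^2$ with $z=a+\mathrm i\sqrt b$.

If $g$ has law $\mathcal G_\omega$, then $g\,\partial_g=\omega^{-1}\partial_\theta$, so
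$$\mathbb E_g[g\,\partial_g\phi]=\big(f(e^\omega z)-f(z)\big)/\omega.$$
By (6), this is always at least $-2c_0/\omega=-\beta^2/2$, and it is at least $2-\beta^2/2$ when $|z|\ge1$. In the same way, each term from $D$ contributes at least $-2c_0$.

For a term from $N$, let $\pi$ be the probability that $X_0$ has at least $\rho^4p$ small singular values. It is the same for all $q$ terms. On this event, apply Lemma 3 to the corresponding left and right singular subspaces, embedded in $\mathbb R^p$ by $Q_1$ and $Q_2$. With conditional probability at least $\beta^2$,
$$b\ge\frac{\rho^{12}}{2t^2}\cdot\frac{\rho^{18}}2\ge1.$$
Taking expectations in (7) gives $q(2\beta^2\pi-\beta^2/2)-2c_0p\le2p$, and so $\pi\le1/2$.

A rank-one change alters the number of small singular values by at most one. For $X$, this number is therefore at most $\rho^4p+1$ with probability at least $1/2$. It changes by at most two when one of the $p+q$ independent terms is redrawn. By the bounded differences inequality, it lies within $\rho^4p/2$ of its mean except with probability $2\exp(-\rho^8p/C)$. The lemma follows. ■

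Let $b=\lfloor\rho^2p/s\rfloor$. Take a $b$-stack $\Phi$ with $p$ columns and a $p\times sb$ matrix $\Psi$ as in Lemma 2, independent of each other and of $D$ and $N$. We call
$$G=D+N+\rho^{25}\Psi\Phi$$
a *$\rho$-mixer*. Products with $G$ and $G^T$ cost $O(p)$. By (4) and Lemma 2, w.h.p. $\|\Psi\Phi\|\le\rho^{-3}$ and $\|G-D\|\le1/h$.

For subspaces $U,V$, let $\operatorname{sep}(U,V)$ be the minimum of $\operatorname{dist}(x,U)$ over unit vectors $x\in V$, with value 1 if $V=0$. This is the sine of the smallest principal angle, so it is symmetric in $U$ and $V$. Applying an invertible matrix to both subspaces reduces it by at most the condition number of that matrix.

**Lemma 5.** *Let $U,V\subseteq\mathbb R^p$ be fixed, with $\dim U+\dim V\le(1-\rho)p$. If $G$ is a $\rho$-mixer, then w.h.p. $\operatorname{sep}(U,GV)\ge\rho^{27}$.*

**Proof** Let $Q_1,Q_2$ be orthonormal bases of $U^\perp$ and $V$. Condition on $D$ and $N$ such that the conclusion of Lemma 4 holds for $X=Q_1^T(D+N)Q_2$. Let $\mathcal S$ be the span of the right singular vectors with small singular values.

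The matrix $X$ has at least $\rho p$ more rows than columns. So some $Z$ with at least $\rho p$ orthonormal columns in $U^\perp$ satisfies $Z^T(D+N)Q_2=0$. Since $\dim\mathcal S\le3\rho^4p\le b/h$, Lemma 1 with $Y=0$ gives $\|\Phi Q_2x\|\ge\|x\|/3$ on $\mathcal S$. Lemma 2 then gives $\|Z^T\Psi\Phi Q_2x\|\ge\rho\|x\|$ on $\mathcal S$.

Let $x$ be a unit vector. If $\operatorname{dist}(x,\mathcal S)\le\rho^5$, then
$$\|Q_1^TGQ_2x\|\ge\rho^{25}\|Z^T\Psi\Phi Q_2x\|\ge\rho^{25}\big(\tfrac34\rho-\rho^2\big)\ge\rho^{26}/2.$$
Otherwise $\|Q_1^TGQ_2x\|\ge\|Xx\|-\rho^{22}\ge\rho^{21}-\rho^{22}$. Dividing by $\|G\|\le6$ finishes the proof. ■

### 2.4 The Matrix $H$

Let $J$ be the least integer with $h^{J-161}\ge n/r$. Define the *levels* $n_0=n$ and $n_{j+1}=s\lfloor n_j/(sh)\rfloor$. Then $J=O(1)$, $h^J\le h^{162}n/r$, and $n_j=(1-o(1))n/h^j\ge\sqrt n$ for $j\le J$.

For $j<J$ put $p=n_j$, $b=n_{j+1}/s$ and $\alpha=\sqrt{b/(2sp)}$. Define
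$$F=\begin{bmatrix}I&0\\-\alpha\Phi&I\end{bmatrix},\qquad H_j=\operatorname{diag}\big(I_{n-p},\ FG_1G_2^TG_3G_4^T\big).$$
Here $\Phi$ is a $b$-stack with $p-n_{j+1}$ columns, $G_1,G_2$ are $h^{-5}$-mixers, and $G_3,G_4$ are $h^{-500}$-mixers. All factors at all levels are independent.

Set $H=H_0\cdots H_{J-1}$. W.h.p. all the factors and their inverses have norm $O(1)$. Products with $H$ and $H^T$ cost $O(n)$. Whenever the Schur complement exists, write
$$B_j=(H^TAH)^{(n_j)},\qquad\delta_j=h^{j+2}\delta,\qquad\mu_j=\nu(B_j)+\delta_j.$$
The numbers $\mu_j$ are nondecreasing, because $B_j\succeq\operatorname{diag}(0,B_{j+1})$.

The factors $H_j,\dots,H_{J-1}$ act only on the last $n_j$ coordinates. Hence $B_j=W^TS_jW$, where $W$ is the trailing block of their product and $S_j$ depends only on $A,H_0,\dots,H_{j-1}$. In particular $W$ is independent of $S_j$. The number $\ell_j=\nu(S_j)+\delta_j$ is within a constant factor of $\mu_j$.

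Let $d(t)$ be the number of eigenvalues of $S_j$ that are at most $t$. We call level $j$ *thin* if $d(2h^4\ell_j)\le n_j/(2h^4)$. The next lemma collects what the algorithm needs from $H$.

**Lemma 6.** *With probability $1-O(n^{-2})$, the following hold for every $j<J$ for which $B_j$ exists. Here $p=n_j$, $\rho\in\{h^{-5},h^{-500}\}$, $\Lambda=\rho^{-30}$ and $1\le m\le p$.*

(a) *If level $j$ is thin, then $B_j+Ch\mu_jP_{n_{j+1}}\succeq(\mu_j/C)I$.*

(b) *If $\sigma\ge\mu_j$ and $m\ge\min\{p,\ d(\Lambda^3\sigma)+\rho p\}$, then $B_j+C\Lambda^2\sigma P_m\succeq(\sigma/C)I$.*

(c) *If $t\ge0$, $m\le d(t)-\rho p$, $M\preceq B_j+tI$ and $M^{(m)}$ exists, then $M^{(m)}\preceq C\Lambda^2tI$.*

(d) *If $t\ge0$, $m>d(t)$ and $B_j^{(m)}$ exists, then $\|B_j^{(m)}\|\ge t/C$.*

**Proof** Condition on $S=S_j$ and put $\ell=\ell_j$.

(a) Let $R=\ell(S+2\ell I)^{-1}$. Then $0\prec R\preceq I$, and thinness gives $\operatorname{tr}R\le p/h^4$. Let $X$ be the first $p-n_{j+1}$ rows of $R^{1/2}$, and let $\alpha Y$ be the remaining rows. Since $\|X\|_F^2+\|Y\|_F^2=O(p/h^3)\le b/h$, Lemma 1 applies to the stack in $F$.

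Let $x=(x_1,x_2)$ be a unit vector with $x^TSx\le\ell$. Then $u=R^{-1/2}x$ has $\|u\|^2\le3$. There are two cases.

- If $\|x_1\|\ge1/2$, then $\|X^TXu\|\ge\|x_1\|^2/\|u\|\ge1/7$, and Lemma 1 gives $\|\alpha\Phi x_1+x_2\|\ge\alpha/20$.
- If $\|x_1\|<1/2$, then $\|\alpha\Phi x_1+x_2\|\ge1/3$ by (4).

So the trailing part of $F^{-1}x$ has norm at least $h^{-1/2}/C$.

The inverse of $G_1G_2^TG_3G_4^T$ is within $O(1/h)$ of a diagonal matrix with entries at least $(2e)^{-4}$. The later factors act within the trailing coordinates. Hence $\|P_{n_{j+1}}W^{-1}x\|\ge h^{-1/2}/C$. As $S\succeq-\ell I$, we obtain
$$x^TSx+Ch\ell\|P_{n_{j+1}}W^{-1}x\|^2\ge\ell\|x\|^2.$$
This inequality is trivial when $x^TSx>\ell\|x\|^2$, so it holds for all $x$. Substituting $x=Wz$ gives (a).

For the other parts, let $U$ be spanned by eigenvectors for the $d$ smallest eigenvalues of $S$. Let $V=W\mathcal E$, where $\mathcal E=\operatorname{span}(e_1,\dots,e_{p-m})$. We claim that
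$$\operatorname{sep}(U,V)\ge1/\Lambda\ \text{ if }m\ge d+\rho p,\qquad \operatorname{sep}(U^\perp,V^\perp)\ge1/\Lambda\ \text{ if }m\le d-\rho p.$$
For the first bound, condition on all factors of $W$ except $G_1$ or $G_3$, according to $\rho$, and use Lemma 5. For the second, multiply both subspaces by $W^T$. They become $W^TU^\perp$ and $\mathcal E^\perp$, and the same argument applies to the factor $G_2$ or $G_4$ of $W^T$. A union bound covers the $O(n^2)$ choices of $j,\rho,d,m$.

(b) The case $m=p$ is immediate. Otherwise take $d=d(\Lambda^3\sigma)$. Since $S\succeq-C\sigma I$, a unit vector with $x^TSx\le\sigma$ satisfies $\Lambda^3\operatorname{dist}(x,U)^2\le C$. Thus $\operatorname{dist}(x,U)\le1/(2\Lambda)$, and so $\operatorname{dist}(x,V)\ge1/(3\Lambda)$. Also $\operatorname{dist}(x,V)\le\|W\|\,\|P_mW^{-1}x\|$. Conclude as in (a).

(c) Take $d=d(t)$. The orthogonal projection from $V^\perp$ to $U$ has least singular value at least $1/\Lambda$. Its adjoint therefore has a right inverse of norm at most $\Lambda$. So for each $y\in\mathbb R^m$ there is $u\in U$ with $W(0,y)-u\in V$ and $\|u\|\le C\Lambda\|y\|$. The vector $z=W^{-1}u$ has trailing part $y$, and the minimum property of the Schur complement gives
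$$y^TM^{(m)}y\le z^TMz\le t\|u\|^2+t\|z\|^2\le C\Lambda^2t\|y\|^2.$$

(d) Take $d=d(t)$. The kernel of $B_j-\operatorname{diag}(0,B_j^{(m)})$ has dimension $m>d$. It therefore contains a unit vector $z$ with $Wz\perp U$, and $t\|Wz\|^2\le z^TB_jz\le\|B_j^{(m)}\|$. ■

## 3 The New Modified Cholesky Algorithm

We use the following property of the power method [12]. For a positive semidefinite matrix of order at most $n$, $O(\eta^{-1}\log n)$ steps from a random start estimate the largest eigenvalue to relative accuracy $\eta$, w.h.p. The algorithm makes fewer than $n$ such estimates.

We assume that all these estimates are accurate and that the conclusions of Lemma 6 hold. This event has probability at least $1-1/n$. Outside it the algorithm may fail, but the operation counts remain valid.

### 3.1 Phase 1

Phase 1 is the standard Cholesky factorization with an additional stopping test. At level $i$, the test estimates $\|B_i\|$ and $\nu(B_i)$, each to within $\|B_i\|/(4h^{305})$. This is done by the power method, first on $B_i^2$ and then on a shift of $-B_i$. The test *fires* if the estimate of $\|B_i\|$ is at most $2h^{305}$ times the resulting estimate of $\mu_i$. Consequently,
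$$\|B_i\|\le h^{305}\mu_i\ \Longrightarrow\ \text{the test fires}\ \Longrightarrow\ \|B_i\|\le8h^{305}\mu_i.\tag{8}$$

> **Algorithm 1** Phase 1.
>
> 1. Form $H^TAH$ and begin its outer-product Cholesky factorization, without pivoting. Save each $B_i$ when it is reached.
> 2. Stop when the next pivot is nonpositive, when the test fires at a level $160\le i<J$, or when $B_J$ is reached.
> 3. Let $m_0$ be the order of the remaining Schur complement. Let $i$ be the last level reached, and set $j=\max\{0,i-160\}$.

A test costs $O(h^{305}n_i^2\log n)=O(n^2)$, because tests are run only for $i\ge160$. So Phase 1 takes $\frac13(n^3-m_0^3)+O(n^2)$ flops.

**Lemma 7.** *All the levels $0,\dots,j-1$ are thin.*

**Proof** Suppose level $k<j$ is not thin. Then $k+160<i$. Apply Lemma 6(c) at level $k$, with $M=B_k$, $\rho=h^{-5}$, $t=2h^4\ell_k$ and $m=n_{k+160}$. It gives
$$B_{k+160}\preceq Ch^{304}\mu_kI\preceq h^{305}\mu_{k+160}I.$$
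Also $B_{k+160}\succeq-\mu_{k+160}I$. By (8), Phase 1 would have stopped at level $k+160$, a contradiction. ■

### 3.2 Phase 2

From now on $p=n_j$, $\rho=h^{-500}$, $\Lambda=\rho^{-30}$ and $w=\lceil\rho p\rceil$. Phase 2 searches for a scale $\sigma$ among the values $2^k\delta_j$, $0\le k\le2n^2$.

Its basic step is a *trial* $(\sigma,m)$, where $m_0\le m\le p$. A trial does the following.

1. It keeps the first $p-m$ Cholesky columns of $B_j$.
2. It computes the next $\min\{3w,m\}$ Cholesky columns of $B_j+\Lambda^3\sigma P_m$.
3. It replaces the remaining Schur complement $T$, which is never formed, by $\Lambda^6\sigma I$.

The result is the Cholesky factor of $B_j+E_j$, where
$$E_j=\Lambda^3\sigma P_m+\operatorname{diag}(0,\ \Lambda^6\sigma I-T).$$
The trial *passes* if its pivots are positive and power method estimates, accurate to a factor of two, certify that
$$\|T\|\le\Lambda^6\sigma\quad\text{and}\quad\|(B_j+E_j)^{-1}\|\le h/\sigma.$$

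> **Algorithm 2** Phase 2.
>
> **If $i=J$ (refactor).** If $B_j-\delta_jI\succ0$, set $\sigma=\delta_j$ and $E_j=0$. Otherwise, find by bisection on $k$ the least $\sigma$ with $B_j+\sigma I\succ0$, and set $E_j=2\sigma I$. Factor $B_j+E_j$.
>
> **If $i<J$ (shift and truncate).** Call $\sigma$ accepted if the trial $(\sigma,m)$ passes for some $m$ of the form $\min\{p,m_0+lw\}$, $l=0,1,\dots$. By bisection on $k$, find an accepted $\sigma$ such that either $k=0$ or $\sigma/2$ was rejected. Keep the factor from a passing trial.

The factor $L$ consists of the first $n-n_j$ columns from Phase 1, followed by the factor of $B_j+E_j$. To analyze it, we first show how bounds pass across a thin level.

**Lemma 8.** *If level $k$ is thin, then $\mu_{k+1}\le Ch\mu_k$. Suppose also that $M\succeq0$ and $B_{k+1}+M\succeq\theta I$, where $0<\theta\le\mu_{k+1}$. Then*
$$B_k+\operatorname{diag}(0,M)\succeq\theta'I,\qquad\text{where }\theta'=\theta/(Ch)\le\mu_k.$$

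**Proof** Let $C_1$ be the constant in Lemma 6(a), and put $\tau=C_1h\mu_k$. That lemma gives $B_{k+1}\succeq-\tau I$, so $\mu_{k+1}\le\tau+h\delta_k\le2\tau$. Hence
$$B_{k+1}+\tau I\preceq(1+\tau/\theta)(B_{k+1}+M)\preceq(3\tau/\theta)(B_{k+1}+M).$$
Adding the positive semidefinite part already eliminated gives
$$(\mu_k/C_1)I\preceq B_k+\tau P_{n_{k+1}}\preceq(3\tau/\theta)\big(B_k+\operatorname{diag}(0,M)\big).$$
So we may take $\theta'=\theta/(3C_1^2h)$, which is at most $\mu_k$. ■

**Lemma 9.** *Phase 2 takes $O(r^3)$ flops if $i=J$, and at most $\frac13m_0^3$ flops if $i<J$. Its output satisfies*
$$\delta_j\le\sigma\le2\mu_j,\qquad0\preceq E_j\preceq3\Lambda^6\sigma I,\qquad B_j+E_j\succeq(\sigma/h)I.\tag{9}$$

**Proof** By Lemmas 7 and 8, $\mu_j\le Ch^j\mu_0$. Since $\|A\|\le2^{n^2}\delta$, the largest candidate for $\sigma$ exceeds $\mu_j$. Each bisection has $O(\log n)$ steps.

If $i=J$, then $p=n_{J-160}\le r/h$. The cost is $O(p^3\log n)=O(r^3)$, and (9) follows directly from the choice of $\sigma$. For the rest of the proof let $i<J$.

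*Cost.* The matrix $B_j^{(m)}$ is the sum of $\operatorname{diag}(0,B_j^{(m_0)})$ and the outer products of $m-m_0$ stored Cholesky columns. By triangularity, at most $3w$ of these contribute to its first $3w$ columns. So a trial computes its new columns in $O(w^2p)$ flops. Products with $T$ and solves with $B_j+E_j$ cost $O(p^2)$, so the estimates also fit within $O(w^2p)$.

There are $O(\rho^{-1}\log n)$ trials, and their total cost is $O(h^{-500}p^3\log n)$. On the other hand, $m_0>n_{i+1}\ge p/(2h^{161})$, so $\frac13m_0^3\ge h^{-483}p^3/24$. This proves the cost bound.

*Correctness.* A passing trial satisfies the last two bounds in (9). For the first, it suffices to show that every $\sigma\ge\mu_j$ is accepted. Fix such a $\sigma$ and put $d=d(\Lambda^3\sigma)$.

We claim that $m_0\le d+w$. Suppose not. Lemma 6(b) with $m=m_0-1$ shows that the next pivot in Phase 1 was positive. So the test fired, and $m_0=n_i$. Lemma 6(b) with $m=m_0$ gives $\nu(B_i)\le C\Lambda^2\sigma$, and we also have $\delta_i\le h^{160}\sigma$. By (8), $\|B_i\|\le Ch^{305}\Lambda^2\sigma$. But Lemma 6(d) gives $\|B_i\|\ge\Lambda^3\sigma/C$. Since $\Lambda=h^{15000}$, this is a contradiction.

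Let $m$ be the least grid point with $m\ge\min\{p,d+w\}$. By the claim, $m\le d+2w$. Lemma 6(b) gives
$$B_j+\Lambda^3\sigma P_m\succeq(\sigma/C)I,$$
so the pivots of the trial $(\sigma,m)$ are positive. Either $T$ is empty, or its order is $m-3w\le d-w$. In the latter case, Lemma 6(c) with $t=\Lambda^3\sigma$ gives $0\prec T\preceq C\Lambda^5\sigma I$. Replacing $T$ by $\Lambda^6\sigma I$ only increases the matrix, so $B_j+E_j\succeq(\sigma/C)I$. Both inequalities to be certified hold with more than a factor of two to spare, and the trial passes. ■

### 3.3 Satisfaction of the Four Objectives

**Proof of Theorem 1** By Lemma 9 and the count for Phase 1, the total cost is at most $\frac13n^3+O(r^3)$. The correction is
$$E=H^{-T}\operatorname{diag}(0,E_j)H^{-1}\succeq0.$$

Start from (9) with $\theta=\sigma/h\le\mu_j$, and apply Lemma 8 at the thin levels $j-1,\dots,0$. Since $j=O(1)$ and $\|H\|=O(1)$,
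$$\lambda_{\min}(A+E)\ge\frac{\sigma}{Ch^{j+1}}\ge\frac\sigma{h^{j+2}}\ge\delta.$$
Moreover,
$$\|E\|\le C\Lambda^6\sigma\qquad\text{and}\qquad\sigma\le2\mu_j\le Ch^j\mu_0\le Ch^{j+2}(\nu(A)+\delta).$$
Thus (2) and (3) hold with $K$ replaced by
$$K_j=h^{j+3}\Lambda^6=h^{j+90003}.\tag{10}$$
This suffices, because $K_j\le K_J\le h^{90165}n/r\le K$.

Finally suppose $\lambda_{\min}(A)\ge K\delta$. Every Schur complement of $H^TAH$ then has least eigenvalue at least $K\delta/C>8h^{305}\delta_J$. All pivots are positive, and by (8) no test fires. So $i=J$ and $B_j\succ\delta_jI$, and Phase 2 returns $E_j=0$. This proves (1). ■

## 4 An Implicit Variant

The factor $h^j$ in (10) is the price of confining the correction to $n_j$ coordinates. We now move the correction outward one level at a time. The tool is nested polynomial preconditioning, as in [2]. The polynomial is chosen so that the resulting additive error does not depend on $\|A\|$.

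**Lemma 10.** *Let $B$ be a given symmetric matrix of order $p\le n$, let $\delta'>0$ be given, and put $\mu=\nu(B)+\delta'$. Suppose we know $\theta>0$, $\kappa\in[1,n]$, and a procedure of cost $c\ge p^2$ for applying $\tilde B^{-1}$, where*
$$\theta\le\mu\le\kappa\theta,\qquad\tilde B\succeq\theta I,\qquad0\preceq\tilde B-B\preceq\kappa\theta I.$$
*In $O(\kappa c\log^2n)$ flops we can find, w.h.p., a number $\tau\in[2\mu,16\mu]$ and a procedure of cost $O(\kappa c\log n)$ for applying $\hat B^{-1}$, where $\hat B$ is symmetric and*
$$2\mu I\preceq\hat B-B\preceq17\mu I.$$

**Proof** For $\theta\le t\le16\kappa\theta$ put
$$Z_t=\tilde B^{-1}(B+tI),\qquad R_t=I-\frac\theta{2t}Z_t.$$
Both are self-adjoint in the inner product defined by $\tilde B$, and the eigenvalues of $Z_t$ are at most $2t/\theta$.

If $t\ge2\mu$, then $B+tI\succeq(t/2)I$, and so $\tilde B\preceq(18\kappa\theta/t)(B+tI)$. The spectrum of $R_t$ then lies in $[0,1-1/(36\kappa)]$. With $k=\lceil360\kappa\log n\rceil$, the spectrum of $R_t^k$ lies in $[0,n^{-10}]$.

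*Finding $\tau$.* Draw a standard Gaussian vector $g$, put $x=\tilde B^{-1}g$, and accept $t$ if
$$\|R_t^kx\|_{\tilde B}\le n^{-10}\|x\|_{\tilde B}.$$
These norms are computable, since $\tilde BR_t^kx=(I-\frac\theta{2t}(B+tI)\tilde B^{-1})^kg$. Every $t\ge2\mu$ in the stated range is accepted.

If $t\le\nu(B)$, then $R_t$ has an eigenvalue at least 1, with an eigenvector $y$ such that $\|y\|_{\tilde B}=1$ and $y^TBy\le0$. This forces $\|y\|^2\ge1/(\kappa\theta)$. Now $\|R_t^kx\|_{\tilde B}\ge|y^Tg|$, while $\|x\|_{\tilde B}\le\|g\|/\sqrt\theta$. So $t$ is rejected with probability $1-O(n^{-5})$.

Start at $t=\max\{\theta,\delta'\}\le\mu$ and double $t$ until it is accepted. This takes $O(\log n)$ tests. W.h.p. the result satisfies $\mu/2\le\max\{\nu(B),\delta'\}\le t\le4\mu$. Set $\tau=4t$.

*Defining $\hat B$.* Put $M=B+\tau I$, $Z=Z_\tau$ and $Q=(I-Z)^2R_\tau^k$. The spectrum of $Z$ lies in $(0,32\kappa]$, so that of $Q$ lies in $[0,1/2]$. There is a polynomial $\chi$ of degree $k+1$ with $I-Q=\chi(Z)Z$. Define
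$$\hat B^{-1}=\chi(Z)\tilde B^{-1}=(I-Q)M^{-1}.$$
This symmetric matrix is applied by $k+2$ steps of preconditioned Richardson iteration from zero, at cost $O(kc)$.

Let $\Delta=\tilde B-M=\tilde B(I-Z)$, so that $\|\Delta\|\le16\kappa\theta$. Then
$$\hat B-M=MQ(I-Q)^{-1}=\Delta\,\big[ZR_\tau^k(I-Q)^{-1}\tilde B^{-1}\big]\,\Delta.$$
The bracketed matrix is positive semidefinite, with norm at most $64\kappa n^{-10}/\theta$. Hence $0\preceq\hat B-M\preceq\theta I\preceq\mu I$, which gives the stated bounds. ■

**Proof of Theorem 2** Run Algorithms 1 and 2 with $r=n^{2/3}$, and put $j_*=10^5$. If $E_j=0$ or $j\le j_*$, keep the result. By (10), it satisfies (2) and (3) with $K=n^\epsilon$, since $K_{j_*}\le n^\epsilon$. This case includes every matrix covered by (1).

Otherwise apply Lemma 10 to $B_k$, with $\delta'=\delta_k$, for $k=j,j-1,\dots,j_*$ in turn. At level $j$ take $\tilde B=B_j+E_j$, $\theta=\sigma/h$ and $\kappa=\kappa_0:=4h\Lambda^6$. The hypotheses follow from (9) and $\nu(B_j)\le\|E_j\|$.

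Suppose level $k+1$ has produced $\hat B_{k+1}$ and $\tau_{k+1}$. At level $k$ take
$$\tilde B=B_k+\operatorname{diag}(0,\hat B_{k+1}-B_{k+1}),\qquad\theta=\frac{\tau_{k+1}}{h\log n},\qquad\kappa=9h\log n.$$
Level $k$ is thin and $\hat B_{k+1}\succeq\mu_{k+1}I$, so Lemma 8 gives $\tilde B\succeq\theta I$ and $\theta\le\mu_k$. The other hypotheses follow from $\kappa\theta\ge18\mu_{k+1}\ge\mu_k$.

A solve with $\tilde B$ uses the stored Cholesky columns and one solve with $\hat B_{k+1}$. The solve costs $c_k$ therefore satisfy
$$c_j=O(\kappa_0n_j^2\log n),\qquad c_k=O(h\log^2n)\,(n_k^2+c_{k+1}).$$
Since $n_{k+1}\le n_k/h$, induction gives $c_k\le h\kappa_0n_k^2$. For $k\ge j_*$ this is at most $n^2/h$. The setup costs are larger by a factor $O(\log n)$, so they total $O(n^2)$.

At the end, (9) holds at level $j_*$ with $\sigma=\mu_{j_*}$ and correction $\hat B_{j_*}-B_{j_*}$. The proof of Theorem 1 now gives (2) and (3) with $K_{j_*}\le n^\epsilon$. A solve with $A+E$ consists of products with $H^T$ and $H$, two partial triangular solves, and one solve with $\hat B_{j_*}$. It costs $O(n^2)$. ■

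## 5 Concluding Remarks

1. At $O(n^2)$ extra cost, the exponential perturbation ratio of [7] is replaced by $n^{1/3+\epsilon}$ for an explicit factor, and by $n^\epsilon$ for an implicit last block. In both cases the exponential factor also disappears from the bound on the condition number.

2. The term $n/r$ in Theorem 1 is unavoidable for corrections confined to a trailing block of order $r$, when $H$ is well conditioned and chosen independently of $A$. Take $A=t(I-vv^T)-vv^T$, with $t>0$ and $v$ a uniformly random unit vector, so that $\nu(A)=1$. If $A+E\succeq0$, then
$$1\le v^TEv\le\|H\|^2\|E\|\,\|P_rH^{-1}v\|^2.$$
The last factor has mean at most $\|H^{-1}\|^2r/n$. Hence $\|E\|\ge n/(2r\kappa_2(H)^2)$ with probability at least $1/2$. We do not claim that the exponent $1/3$ is optimal among all explicit factorizations.

3. The assumption $\|A\|\le2^{n^2}\delta$ is used only to limit the length of the bisection. Within that range, neither the operation counts nor the ratios depend on $\|A\|/\delta$.

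4. The algorithms of [7] are deterministic and practical. The algorithms here are randomized, their constants are very large, and rounding errors have not been analyzed. The theorems show what Objective 4 permits asymptotically; a practical method with these guarantees would need a much simpler transformation.
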